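# Learning to Stabilize under Uniform Mixing: The Critical Convergence Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite-sample analyses of learning-based control often assume that all policies approach their steady states at one common rate, and then search these policies for a stabilizing one. We determine the rates for which this search is nontrivial. If convergence is measured in total variation, there are none: when one softmax policy stabilizes the system, all do. If only the expected cost must converge, at rate $r(t)$, then a connected class of softmax policies can contain both stabilizing and non-stabilizing members if and only if
$$\sum_t t^{-3/2}\sqrt{\log^+(1/r(t))}<\infty .$$
Thus $\exp(-t/\log^\beta t)$ is possible exactly when $\beta>2$. For regular rates we also determine, up to constants, how fast the steady-state cost can grow as the logits move linearly away from a stabilizing policy. Scalar systems with two actions attain the bounds.

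## 1 Introduction

Lyapunov methods give stability guarantees for reinforcement learning (RL) through learned models [3], averaged drift conditions [2], and drift constraints on a finite set of states [4]. To pass from finite trajectories to long-run behavior, one often assumes a mixing rate shared by all the policies that the learner may visit. Geometric rates are customary [5]. Han et al. [1] use a weaker polynomial rate, again for all policies, and train a softmax policy to achieve mean square stability.

The assumption and the goal are in tension. A learner that starts from an unstable closed loop and ends at a stable one crosses a stability boundary, where convergence should be slow. We therefore ask: *how fast can a class of policies converge, uniformly, if it contains both a stabilizing and a non-stabilizing policy?*

The closest results that we know come from approximation theory. Along the mixtures $(1-p)\pi+p\pi'$, the expected cost at time $t$ is a polynomial in $p$ of degree less than $t$. Beurling's theorem (see [9, §6.1]) says that the limit of such polynomials cannot vanish on a set of positive measure, unless it vanishes identically, when the errors satisfy $\sum_t t^{-2}\log^+(1/r(t))=\infty$. This excludes rates as fast as $\exp(-t/\log t)$, provided that many mixtures are stabilizing. Beurling's condition is sharp for general polynomials, but it turns out not to be sharp here.

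A related problem is the exact simulation of one coin from another. There, exponential tails of the running time correspond to analytic functions [7]. Tails $t^{-\alpha}$ correspond to $C^{2\alpha}$ functions for noninteger $2\alpha$ [8]. The latter result needs monotone approximations and fails without them [8], whereas expected costs need not be monotone in time. In statistical physics, a change of measure gives model-independent inequalities between critical exponents [6]. Our bound for polynomial rates is of this kind.

The contributions are as follows.

1. Under the total variation assumption of [1], either no softmax policy is stabilizing or every policy is (Theorem 1).
2. For convergence of the cost, we give a necessary and sufficient condition on the rate (Theorem 5). The impossibility part covers slower rates than Beurling's theorem, needs only one stabilizing policy, and allows nonsmooth parameterizations such as ReLU networks.
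3. We give matching bounds on the growth of the steady-state cost beyond the stability boundary (Theorems 3 and 4).

Section 2 states the problem and treats total variation. Section 3 proves the limits on the rate, and Section 4 constructs systems that attain them. Section 5 gives examples and finite-sample consequences.

## 2 Preliminaries

### 2.1 Problem statement

Consider the Markov decision process
$$s_1\sim\rho,\qquad a_t\sim\pi(\cdot|s_t),\qquad s_{t+1}\sim P(\cdot|s_t,a_t),$$
on a Borel set $\mathcal S\subseteq\mathbb R^n$ containing the origin, with a finite action set $\mathcal A$. A policy is *positive* if $\pi(a|s)>0$ everywhere, as softmax policies are. We use the clipped cost of [1], rescaled so that the clipping level is one:
$$c(s)=\min(\|s\|^2,1),\qquad F_t(\pi)=\mathbb E_\pi c(s_t).$$

**Definition 1.** A policy $\pi$ is *stabilizing* if $F_t(\pi)\to0$.

For bounded $\mathcal S$, this is mean square convergence to the origin from $\rho$.

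The distance between positive policies is the largest change in their log-odds,
$$d(\pi,\pi')=\sup_{s,a,a'}\left|\log\frac{\pi'(a|s)}{\pi'(a'|s)}-\log\frac{\pi(a|s)}{\pi(a'|s)}\right|.$$
A *path of length* $H<\infty$ is a family $(\pi_x)_{0\le x\le H}$ of positive policies with $d(\pi_x,\pi_y)\le|x-y|$. It is *straight* if $H=d(\pi_0,\pi_H)>0$ and $\pi_x\propto\pi_0^{1-x/H}\pi_H^{x/H}$. A class $\Pi$ is *connected* if any two members are joined by a path in $\Pi$.

Let $\Pi_\Lambda$ consist of the policies whose log-odds are bounded by $\Lambda$ and are $\Lambda$-Lipschitz in $s$. This class is connected. For bounded $\mathcal S$, the softmax ReLU networks of a given architecture, with weights in a ball, form a connected subclass of some $\Pi_\Lambda$. Moving the output weights along a line gives a straight path.

A *rate* is a positive nonincreasing sequence $r(t)\to0$.

**Assumption 1.** There are a rate $r$ and a function $J:\Pi\to[0,1]$ such that
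$$|F_t(\pi)-J(\pi)|\le r(t)\qquad\text{for all }\pi\in\Pi,\ t\ge1 .$$

Then $\pi\in\Pi$ is stabilizing exactly when $J(\pi)=0$.

**Definition 2.** A rate $r$ is *admissible* if there are a system and a connected class, containing both stabilizing and non-stabilizing policies, that satisfy Assumption 1 with a constant multiple of $r$.

Our aim is to characterize the admissible rates. We write
$$r_k=r(4^k),\qquad u_k=\sqrt{\log^+(1/r_k)},\qquad \Delta_k=\log\frac{r_k}{r_{k+1}},\qquad D_k=\sum_{j\ge k}2^{-j}\sqrt{\Delta_j}.$$
Grouping the terms with $4^k\le t<4^{k+1}$ shows that the condition
$$\sum_{t\ge1}t^{-3/2}\sqrt{\log^+(1/r(t))}<\infty \tag{1}$$
is equivalent to $\sum_k2^{-k}u_k<\infty$. It is unaffected by multiplying $r$ by a constant.

We call $r$ *regular* if $0<\Delta_0\le\Delta_1\le\cdots$. The rates $t^{-\alpha}$, $\exp(-t^\beta)$ and $\exp(-t/\log^\beta t)$ are regular after finitely many values are changed.

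### 2.2 Convergence in total variation

Let $\mu_\pi^T$ be the average of the laws of $s_1,\dots,s_T$. Assumption 3 of [1] implies that every policy has a distribution $q_\pi$ with $\|\mu_\pi^T-q_\pi\|_1\le2T^{\gamma-1}$, for a common $\gamma<1$. We first show that this leaves nothing to learn.

**Theorem 1.** *(i) Let $\pi,\pi'$ be positive policies for which $\mu_\pi^T$ and $\mu_{\pi'}^T$ converge in total variation. If $\pi$ is stabilizing, so is $\pi'$.*

*(ii) Suppose that $\|\mu_\pi^T-q_\pi\|_1\le\varepsilon_T$ for all policies, where $\varepsilon_T\to0$. If one positive policy is stabilizing, then every policy is.*

*Proof.* (i) The limits $q,q'$ are stationary, because one transition changes $\mu^T$ by at most $2/T$ in norm. Since $\int c\,dq=0$, we have $q=\delta_0$. Stationarity and positivity of $\pi$ then make the origin absorbing under every action. Moreover $\mu_\pi^T(\{0\})\to1$, so the origin is reached almost surely under $\pi$.

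Let $E$ be the set of states from which the origin is reached with probability zero. Positive policies have equivalent laws over each finite horizon, so $E$ is the same for $\pi$ and $\pi'$. Almost surely $E$ is never visited under $\pi$, and hence never under $\pi'$. Convergence in total variation gives $q'(E)=0$.

Stationarity also gives, for every $t$,
$$q'(\{0\})=q'(\{0\})+\int_{s\ne0}\mathbb P_{\pi'}(s_t=0\mid s_1=s)\,q'(ds).$$
Thus $q'$ is carried by $\{0\}\cup E$, and $q'=\delta_0$. Since the origin is absorbing, $\mathbb P_{\pi'}(s_t=0)\to1$.

(ii) Let $\pi$ be positive and stabilizing, and let $\pi'$ be arbitrary. By the proof of (i), the positive policy $(1-\eta)\pi'+\eta\pi$ satisfies $\mu^T(\{0\})\ge1-\varepsilon_T$. The left side is a polynomial in $\eta$. Let $\eta\to0$, then let $T\to\infty$, and use absorption at the origin. ∎

**Remark 1.** We use the setting of [1] but not its stability certificate. In the notation of [1], the sampled drift telescopes and is at least $-\alpha_2\bar c/T$. Theorem 1 of [1] requires it to be at most $-\epsilon$, where $\epsilon\ge(\alpha_2+\alpha_3)\bar c\,T^{\gamma-1}$. These requirements are incompatible.

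## 3 Limits on the uniform rate

We now work under Assumption 1, which does not force trajectories to reach the origin exactly. The plan is to compare nearby policies over one horizon, and then to chain these comparisons over the horizons $4^k$. The first step uses standard Rényi divergence estimates, familiar from differential privacy [10, 11].

**Lemma 1.** *Let $d=d(\pi,\pi')<\infty$ and $\pi^{(\lambda)}\propto\pi^{1-\lambda}(\pi')^\lambda$, with $0\le\lambda\le1$. Then*
$$F_t(\pi^{(\lambda)})\le F_t(\pi)^{1-\lambda}F_t(\pi')^\lambda\,e^{\lambda(1-\lambda)td^2/8}. \tag{2}$$
*If $F_t(\pi),F_t(\pi')>0$, then also*
$$\left|\sqrt{-\log F_t(\pi)}-\sqrt{-\log F_t(\pi')}\right|\le d\sqrt{t/8}. \tag{3}$$

*Proof.* We may assume $d>0$. For real $\lambda$, put
$$\psi_s(\lambda)=\log\sum_a\pi(a|s)^{1-\lambda}\pi'(a|s)^\lambda .$$
Its second derivative is the variance of a variable with range at most $d$, so $\psi_s''\le d^2/4$. Hence $\psi_s(\lambda)-\lambda(\lambda-1)d^2/8$ is concave. It vanishes at $0$ and $1$, so it is nonnegative on $[0,1]$ and nonpositive on $[1,\infty)$.

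Let $Z=\prod_{i<t}\pi'(a_i|s_i)/\pi(a_i|s_i)$. The trajectory law under $\pi^{(\lambda)}$ has density $Z^\lambda\exp(-\sum_{i<t}\psi_{s_i}(\lambda))$ with respect to that under $\pi$. Hölder's inequality applied to $c^{1-\lambda}(cZ)^\lambda$ gives (2).

Put $v=d\sqrt{t/8}$ and $F_t(\pi)=e^{-u^2}$ with $u\ge0$. For $\lambda>1$, successive conditioning gives $\mathbb E_\pi Z^\lambda\le e^{\lambda(\lambda-1)v^2}$. Since $0\le c\le1$, Hölder's inequality yields
$$F_t(\pi')=\mathbb E_\pi[c(s_t)Z]\le\exp\big(-(1-1/\lambda)u^2+(\lambda-1)v^2\big).$$
If $u>v$, the choice $\lambda=u/v$ gives $\sqrt{-\log F_t(\pi')}\ge u-v$. If $u\le v$, this inequality is trivial. Exchanging the policies proves (3). ∎

Since $|\log Z|\le td$, each $F_t$ is continuous along paths. Under Assumption 1, so is the uniform limit $J$.

We next add up the distances between successive level sets of $J$, in the spirit of Bang's proof of the Denjoy–Carleman theorem [12].

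**Theorem 2.** *Let Assumption 1 hold, and let $\pi\in\Pi$ satisfy $J(\pi)>2r_k$, where $3r_k\le1$. Every path in $\Pi$ from a stabilizing policy to $\pi$ has length at least*
$$L_k:=\sum_{j>k}2^{-j}u_j-2^{-k}(u_k+4).$$
*In particular, if (1) fails and $\Pi$ is connected, then either all members of $\Pi$ are stabilizing or none is.*

*Proof.* Let the path have $J(\pi_0)=0$ and $\pi_H=\pi$. For $j\ge k$, let $x_j$ be the least $x$ with $J(\pi_x)=2r_j$. By continuity these points exist, and $x_{j+1}\le x_j$. At time $t=4^{j+1}$, Assumption 1 gives
$$F_t(\pi_{x_j})\ge r_j,\qquad 0<F_t(\pi_{x_{j+1}})\le3r_{j+1}.$$
Since $\sqrt{u_{j+1}^2-\log3}\ge u_{j+1}-2$, inequality (3) implies
$$u_{j+1}-u_j-2\le2^j(x_j-x_{j+1}).$$
Divide by $2^j$ and sum over $k\le j<N$ to obtain
$$H\ge\sum_{j=k}^{N-1}2^{-j}(u_{j+1}-u_j-2)\ge\sum_{j=k+1}^N2^{-j}u_j-2^{-k}(u_k+4).$$
Letting $N\to\infty$ proves the bound. Every non-stabilizing policy meets the hypotheses for large $k$, and $L_k=\infty$ when (1) fails. ∎

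When (1) holds, the rate still limits how fast $J$ can leave zero.

**Theorem 3.** *Let Assumption 1 hold with a regular rate and $D_0<\infty$. Let $(\pi_x)_{0\le x\le H}$ be a straight path in $\Pi$ with $\pi_0$ stabilizing. There is a constant $C$, depending only on $r$ and $H$, such that for every $k$,*
$$J(\pi_x)\le Cr_k\qquad\text{whenever }0\le x\le\min(H,D_k/2).$$

*Proof.* Let $k_0$ be the least index with $D_{k_0}\le2H$. For $k\le k_0$ we simply use $J\le1\le r_k/r_{k_0}$.

Fix $\kappa\in(0,1/2]$ and $N>k_0$. For $k_0\le k\le N$, put
$$y_k=\kappa(D_k-D_N),\qquad w_k=J(\pi_{y_k})/r_k .$$
Then $w_N=0$ and $w_{k_0}\le1/r_{k_0}$. We bound the other $w_k$ by a maximum principle.

Let $k_0<k<N$, and write $u=\sqrt{\Delta_{k-1}}\le v=\sqrt{\Delta_k}$. We have
$$y_{k-1}-y_k=2\kappa2^{-k}u,\qquad y_k-y_{k+1}=\kappa2^{-k}v.$$
Hence $y_k=(1-\lambda)y_{k-1}+\lambda y_{k+1}$ with $\lambda=2u/(2u+v)$.

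Apply (2) to these three policies at time $t=4^{k+1}$. Its exponential factor equals $e^{\kappa^2uv}$, and each error $|F_t-J|$ is at most $r_{k+1}$. Since $r_{k-1}=r_ke^{u^2}$ and $r_{k+1}=r_ke^{-v^2}$, division by $r_k$ gives
$$w_k-1\le(w_{k-1}+1)^{1-\lambda}(w_{k+1}+1)^\lambda\exp\big((1-\lambda)u^2-\lambda v^2+\kappa^2uv\big).$$
Because $v\ge u$, the exponent satisfies
$$uv\left(\kappa^2-\frac{2v-u}{2u+v}\right)\le uv\left(\frac14-\frac13\right)\le-\frac{\Delta_0}{12}.$$
With $\vartheta=e^{-\Delta_0/12}<1$, we obtain $w_k\le1+\vartheta(1+\max_jw_j)$. Considering an index at which the maximum is attained gives
$$\max_jw_j\le C:=\max\left(\frac1{r_{k_0}},\frac{1+\vartheta}{1-\vartheta}\right).$$
Let $N\to\infty$. By continuity, $J(\pi_{\kappa D_k})\le Cr_k$ for all $k\ge k_0$ and all $\kappa\le1/2$. ∎

**Remark 2.** Lemma 1 holds with $c(s_t)$ replaced by any $[0,1]$-valued function of $s_1,\dots,s_t$. Theorems 2 and 3 therefore also apply to the time averages $\int c\,d\mu_\pi^t$ used in [1], with "stabilizing" read as $J=0$.

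## 4 Systems that attain the limits

We first design a sequential test on the actions and then build it into a scalar system. Until Theorem 5, $r$ is regular and $D_0<\infty$. Constants $C$ depend only on $r$ and may change from line to line.

### 4.1 A sequential test

The test observes independent bits with mean $p$. Like a test of power one [13], it stops almost surely for $p\le1/2$ and may run forever for $p>1/2$. We need the additional property that *late stopping is unlikely, uniformly in $p$*.

For $k\ge3$, define
$$n_k=4^{k-3},\qquad g_k=\sqrt{\frac{\Delta_k+2^kD_k}{n_k}},\qquad\theta_k=\frac12+\sum_{j\ge k}g_j .$$
Since $D_j$ decreases and $2^{-k}\le D_k/\sqrt{\Delta_0}$,
$$\theta_k-\tfrac12\le8D_k+28\sqrt{2^{-k}D_k}\le BD_k,\qquad B:=8+28\Delta_0^{-1/4}. \tag{4}$$
Fix $k_1\ge3$ with $\theta_{k_1}\le3/4$. For $k\ge k_1$, let $G_k(p)=\mathbb P(\mathrm{Bin}(n_k,p)\ge n_k\theta_k)$. Hoeffding's inequality gives
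$$G_k(p)\le\exp(-2\Delta_k-2^{k+1}D_k)\qquad\text{for }p\le\theta_{k+1}. \tag{5}$$
In particular $G_k(1/2)<e^{-\Delta_k}$. We may therefore choose $\eta_k\in(0,1)$ so that
$$\varphi_k(p):=\eta_k+(1-\eta_k)G_k(p)\qquad\text{satisfies}\qquad\varphi_k(1/2)=e^{-\Delta_k}.$$

The test runs through stages $k=k_1,k_1+1,\dots$. Stage $k$ reads $n_k$ new bits. It is passed if their mean is at least $\theta_k$, and otherwise it is passed with probability $\eta_k$. The test stops at its first failure.

Stage $k$ is thus passed with probability $\varphi_k(p)$, which is nondecreasing in $p$. The probabilities of stopping at stage $k$ and of never stopping are
$$f_k(p)=(1-\varphi_k(p))\prod_{k_1\le j<k}\varphi_j(p),\qquad\Phi(p)=\prod_{j\ge k_1}\varphi_j(p).$$

**Lemma 2.** *(i) $f_k(p)\le Cr_{k-1}$ for all $k\ge k_1$ and $p\in[0,1]$.*

*(ii) $\Phi(p)=0$ for $p\le1/2$.*

*(iii) $\Phi(p)\ge r_k/C$ whenever $p\ge1/2+2BD_k$. In particular, $\Phi(p)>0$ for $p>1/2$.*

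*Proof.* We first show that
$$\prod_{k_1\le j<m}\varphi_j(p)\le Cr_m\qquad\text{for }m\ge k_1,\ p\le\theta_m. \tag{6}$$
Let $k_1\le j<m$ and $1/2\le p\le\theta_m$. The Cauchy–Schwarz inequality for the binomial score, together with (5), gives
$$G_j'(p)\le\sqrt{\frac{n_jG_j(p)}{p(1-p)}}\le2^je^{-\Delta_j}e^{-2^jD_m}.$$
Integrate from $1/2$ to $\theta_m$ and use (4). With $\xi_j=2^jD_m$, this gives
$$\varphi_j(\theta_m)\le e^{-\Delta_j}\big(1+B\xi_je^{-\xi_j}\big).$$
Since $\xi e^{-\xi}\le2\int_{\xi/2}^\xi e^{-y}dy$, we have $\sum_j\xi_je^{-\xi_j}\le2$. By monotonicity, the product in (6) is at most $e^{2B}r_m/r_{k_1}$.

(i) The case $k=k_1$ is absorbed in the constant. If $k>k_1$ and $p\le\theta_{k-1}$, use (6) with $m=k-1$.

Otherwise, let $m\in[k_1,k-1]$ be the least index with $\theta_m<p$. The probability of reaching stage $k$ is at most $Cr_{m-1}$. This follows from (6) if $m>k_1$, and from the choice of $C$ if $m=k_1$. By Hoeffding's inequality,
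$$1-\varphi_k(p)\le\exp\Big(-2n_k\Big(\sum_{j=m}^{k-1}g_j\Big)^2\Big)\le\exp\Big(-2\sum_{j=m}^{k-1}\Delta_j\Big)\le\frac{r_k}{r_{m-1}},$$
where the last step uses $\Delta_{m-1}\le\Delta_m$. Multiplying the two bounds proves (i).

(ii) Every factor of $\Phi(p)$ is at most $e^{-\Delta_0}$.

(iii) Let $m\ge k_1$ and $p\ge\theta_m$. For $j\le m$ we have $\varphi_j(p)\ge e^{-\Delta_j}$. For $j>m$ we have $p-\theta_j\ge g_m$, so $1-\varphi_j(p)\le\exp(-2\cdot4^{j-m}\Delta_0)$. Therefore
$$\Phi(p)\ge\frac{r_{m+1}}{r_{k_1}}\prod_{i\ge1}\big(1-e^{-2\cdot4^i\Delta_0}\big)\ge\frac{r_{m+1}}C .$$
Regularity gives $D_{k-1}\le2D_k$, so $\theta_{k-1}\le1/2+2BD_k$ by (4). Taking $m=k-1$ proves the claim for $k>k_1$. The finitely many smaller $k$ follow by enlarging $C$. ∎

### 4.2 Realization as a control system

**Theorem 4.** *There is a system with $\mathcal S=[0,2]$, $\mathcal A=\{0,1\}$, a weakly continuous transition kernel, an absorbing origin, and $\rho$ uniform on $[0,1/4]$, with the following properties for every $\Lambda>0$.*

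*(i) Every $\pi\in\Pi_\Lambda$ has a stationary distribution $q_\pi$ such that, in Wasserstein distance,*
$$W_1(\mathrm{law}(s_t),q_\pi)\le C_\Lambda r(t).$$
*Hence $\Pi_\Lambda$ satisfies Assumption 1 with rate $2C_\Lambda r$.*

*(ii) A policy $\pi\in\Pi_\Lambda$ is stabilizing if and only if $\pi(a{=}1\,|\,s{=}1)\le1/2$. The same criterion decides whether $\mathbb Es_t^2\to0$ from each initial state in $(0,1/4]$.*

*(iii) Along the straight path $\pi_x(1|s)=e^x/(1+e^x)$, $0\le x\le1$, the policy $\pi_0$ is stabilizing, and*
$$J(\pi_x)\ge r_k/C\qquad\text{whenever }CD_k\le x\le1 .$$

*Proof.* **Construction.** The system runs the test on its own actions while approaching the point $1$. If the test stops, the state returns to the origin. For integers $0\le i\le\ell$, put
$$z_{\ell,i}=1+2^{-\ell}\Big(1-\frac{i}{2\ell+2}\Big),\qquad e_\ell=1-2^{-\ell}.$$
These points are distinct. The state $z_{\ell,i}$ records that $\ell$ actions have been read, with $i$ ones in the current stage. Let $\ell_k=n_{k_1}+\dots+n_k$. Under action $a$, the transitions are as follows.

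- The points $0=e_0$ and $1$ are fixed. The point $1/4$ moves to $z_{0,0}=2$. For $\ell\ge1$, $e_\ell$ moves to $e_{\ell-1}$.
- If $\ell+1$ is not one of the $\ell_k$, then $z_{\ell,i}$ moves to $z_{\ell+1,i+a}$.
- If $\ell+1=\ell_k$ and $i+a\ge n_k\theta_k$, then $z_{\ell,i}$ moves to $z_{\ell+1,0}$.
- If $\ell+1=\ell_k$ and $i+a<n_k\theta_k$, then $z_{\ell,i}$ moves to $z_{\ell+1,0}$ with probability $\eta_k$, and otherwise to $e_{\ell+1}$.

The listed points form a closed set whose only accumulation point is $1$. Between adjacent points, define the kernel by linear interpolation of the two transition laws. The listed points accumulate at $1$ from both sides, and each listed transition at most doubles the distance to $1$. The kernel is therefore weakly continuous everywhere.

From $s_1\in[0,1/4]$, the system starts the test at time $2$ with probability $4s_1$. Otherwise it moves to the origin. Thus $s_t$ converges almost surely to a limit $s_\infty\in\{0,1\}$, and $s_\infty=1$ exactly when the test starts and never stops. The law $q_\pi$ of $s_\infty$ is stationary.

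**Comparison with independent bits.** Let $\pi\in\Pi_\Lambda$ and $p=\pi(a{=}1\,|\,s{=}1)$. The functions $\log\pi(a|\cdot)$ are $\Lambda$-Lipschitz, and $|z_{\ell,i}-1|\le2^{-\ell}$. Hence the probability of any finite run of the test under $\pi$ is within a factor $e^{2\Lambda}$ of its probability for independent bits of mean $p$.

Given that the test starts, it therefore stops at stage $k$ with probability at most $e^{2\Lambda}f_k(p)$. It never stops with probability between $e^{-2\Lambda}\Phi(p)$ and $e^{2\Lambda}\Phi(p)$. Lemma 2(ii) and (iii) now prove (ii).

**Convergence rate.** A trajectory that stops at stage $k$ reaches the origin at time $2+2\ell_k\le4^{k-1}$. A trajectory that never stops has $|s_t-1|\le2^{2-t}$. For $t\ge2$ with $4^m\le t<4^{m+1}$, Lemma 2(i) gives
$$\mathbb E_\pi|s_t-s_\infty|\le2^{2-t}+2e^{2\Lambda}\sum_{k\ge\max(k_1,m+2)}f_k(p)\le2^{2-t}+Ce^{2\Lambda}r_{m+1}.$$
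Here we used $r_{k+1}\le e^{-\Delta_0}r_k$. Now $r_{m+1}\le r(t)$. Also $D_0<\infty$ implies $\Delta_k=o(4^k)$, so $\log(1/r(t))=o(t)$ and $2^{-t}=O(r(t))$. This proves the Wasserstein bound. The rest of (i) follows because $c$ is $2$-Lipschitz.

**Growth of the cost.** Under $\pi_x$ the bits are independent, with $p-1/2=\frac12\tanh(x/2)\ge x/5$, and $J(\pi_x)=\Phi(p)/2$. Lemma 2(iii) proves (iii). ∎

We can now answer the question of Section 2.1 for all rates, regular or not.

**Theorem 5.** *A rate is admissible if and only if it satisfies (1). When it does, a single scalar system with two actions witnesses this for all the classes $\Pi_\Lambda$, $\Lambda>0$.*

*Proof.* Necessity is Theorem 2. Conversely, suppose that (1) holds. Define
$$\tilde\Delta_k=1+u_{k+2}^2,\qquad\tilde r(t)=\exp\Big(-\sum_{j<k}\tilde\Delta_j\Big)\quad\text{for }4^k\le t<4^{k+1}.$$
This rate is regular, and $\sum_k2^{-k}\tilde\Delta_k^{1/2}<\infty$. For $k\ge1$ and $4^k\le t<4^{k+1}$,
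$$\tilde r(t)\le e^{-u_{k+1}^2}\le r_{k+1}\le r(t).$$
Apply Theorem 4 to $\tilde r$. By part (ii), each $\Pi_\Lambda$ contains policies of both kinds. ∎

## 5 Examples and finite-sample consequences

Theorems 3 and 4 determine the largest possible steady-state cost at distance $h\to0$ from a stabilizing policy, along a straight path of fixed length. The last row of the table is Theorem 2.

| Uniform rate $r(t)$ | Order of $D_k$ | Largest possible $J(\pi_h)$ |
|---|---|---|
| $t^{-\alpha}$, $\alpha>0$ | $2^{-k}$ | $\Theta(h^{2\alpha})$ |
| $\exp(-t^\beta)$, $0<\beta<1$ | $2^{-(1-\beta)k}$ | $\exp(-\Theta(h^{-2\beta/(1-\beta)}))$ |
| $\exp(-t/\log^\beta t)$, $\beta>2$ | $k^{1-\beta/2}$ | $\exp(-\exp(\Theta(h^{-2/(\beta-2)})))$ |
| $\exp(-t/\log^\beta t)$, $\beta\le2$ | $\infty$ | $0$ |

The first row interprets the exponent $\gamma$ of [1]. By Remark 2, if averaged costs converge uniformly at rate $T^{\gamma-1}$, then $J(\pi_h)=O(h^{2(1-\gamma)})$. A cost that grows linearly beyond the stability boundary therefore forces $\gamma\ge1/2$.

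For example, start in $(0,1]$ and let the two actions send $s$ to $s/2$ and to $\min(2s,1)$. Choose the second action with probability $p$. Then $-\log_2s_t$ is a reflected random walk. The policy is stabilizing for $p\le1/2$. For $p>1/2$, the geometric stationary law gives $J=4(2p-1)/(5p-1)$, which grows linearly. No $\gamma<1/2$ is possible for this system.

The results also give a certificate from finite data.

**Corollary 1.** *Let Assumption 1 hold, fix $\pi\in\Pi$, and sample $M$ independent trajectories of length $T=4^k$. If*
$$\frac1M\sum_{m=1}^Mc(s_{T,m})>3r(T)+\sqrt{\frac{\log(1/\delta)}{2M}},$$
*declare that no path in $\Pi$ shorter than $L_k$ joins $\pi$ to a stabilizing policy. The probability of a false declaration is at most $\delta$.*

*Proof.* No declaration occurs if $3r_k>1$. Otherwise, if such a path exists, Theorem 2 gives $J(\pi)\le2r_k$, and so $F_T(\pi)\le3r_k$. Apply Hoeffding's inequality. ∎

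When (1) fails, data from one untrained policy can thus rule out an entire connected class.

In the other direction, instability near the boundary is hard to observe. In the setting of Theorem 3, let $x\le\min(H,D_k/2)$, $T\ge4^k$ and $0<\varepsilon\le1$. By Markov's inequality, the probability that any of $M$ terminal states under $\pi_x$ has norm at least $\varepsilon$ is at most $(C+1)Mr_k/\varepsilon^2$. In the third row of the table, observing one such state requires a number of trajectories that is doubly exponential in a power of $1/x$.

## 6 Conclusion and discussion

A convergence rate shared by a class of policies restricts which stabilization problems the class can express. In total variation it removes the problem altogether. For convergence of the cost, condition (1) is the exact dividing line, and the customary geometric rate lies on the degenerate side.

Two variants remain open. The systems of Theorem 4 have weakly continuous kernels, and analytic dynamics may force slower convergence. These systems also converge uniformly over each Lipschitz class $\Pi_\Lambda$, rather than over all measurable policies. We do not know whether any rate of cost convergence that is uniform over all measurable policies allows both stabilizing and non-stabilizing positive policies.
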